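\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\sgn}{\operatorname{sign}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The inverse problem for the mean absolute deviation:\\
discrete laws, rigidity near the normal law,\\
and non-uniqueness for gamma laws of small shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural exponential family is determined by its variance as a function of the mean. We show
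that the corresponding statement for the mean absolute deviation is false. Every gamma family of
sufficiently small shape $\alpha$ shares its mean absolute deviation, at every mean, with at least
a constant times $\log(1/\alpha)$ affinely inequivalent families, all steep and infinitely
divisible. In the opposite direction, a steep family whose standardised members all lie within a
small absolute Kolmogorov distance of the normal law is determined by its mean absolute deviation
among all natural exponential families. In particular, a steep family with constant mean absolute
deviation is normal, and gamma families of large shape are determined. Families whose support has
an isolated least point, including the four classical discrete ones, are recovered by an explicit
formula.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ follow the member with mean $m$ of a natural exponential family on the line, and put
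\[
  V(m)=\E_m(X-m)^2,\qquad D(m)=\E_m|X-m| .
\]
The variance function $V$ determines the family, and this fact underlies the classification of
exponential families begun by Morris~\cite{morris}. For the classical families $D$ is also known
in closed form, starting with De~Moivre's formula for the binomial; see Diaconis and
Zabell~\cite{dz}.

Elezovi\'c~\cite{elezovic} has written the closed forms for the binomial, Poisson, negative
binomial and hypergeometric laws in one shape, as $2V$ times a single point mass. He presents this
as the lattice version of von Bortkiewicz's formula $D(m)=2V(m)f_m(m)$, valid for the normal and
gamma densities $f_m$. For variance $\sigma^2$ and for shape $\alpha$, respectively, the latter
formula gives
\begin{equation}\label{eq:classical}
  D(m)=\sigma\sqrt{\frac2\pi},\qquad
  D(m)=\frac{2\alpha^{\alpha}e^{-\alpha}}{\Gamma(1+\alpha)}\;m .
\end{equation}

We ask whether such formulas identify the laws they come from. Call a family \emph{determined} if
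no other natural exponential family has the same domain of means and the same function $D$. No
smoothness, shape or closeness condition is placed on the competing family.

The first result is elementary. A family whose support has an isolated least point is determined,
and $V$ can be read off from $D$ (Theorem~\ref{thm:discrete}). Each of the four discrete closed
forms therefore characterises its exponential family.

The second result is a rigidity theorem. There is an absolute $\delta>0$ such that a steep family
is determined whenever all its standardised members are within Kolmogorov distance $\delta$ of the
normal law (Theorem~\ref{thm:rigid}). This covers the normal families, the gamma families of large
shape, and high convolution powers of any steep family with bounded standardised third absolute
moment. The difference of the stop-loss transforms of two families obeys an equation which is
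linear apart from one scalar factor, and we find an indefinite energy that increases for every
possible value of that factor.

The third result is that the general answer is negative. For every sufficiently small $\alpha$,
the second formula in \eqref{eq:classical} holds for all $m>0$ in families that are not gamma
(Theorem~\ref{thm:gamma}). They are generated by densities
\[
  x^{a-1}\bigl(1+u(\xi\log x)\bigr),\qquad x>0,
\]
with $u$ periodic and $\xi$ near the positive root $\xi_0\approx1.29$ of
$\pi\xi(1+\xi^2)^2=\sinh\pi\xi$. Thus both answers occur within the gamma laws.

Earlier work and the sources of the methods are discussed in Section~\ref{sec:conclusion}. Related
characterisations are known for medians and quantiles \cite{lmp,pkl}; the rigidity theorem and the
counterexamples appear to be new.

\section{Preliminaries}\label{sec:prelim}

Let $\nu$ be a positive measure on $\R$, not concentrated at a point. Put
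$L(\theta)=\int e^{\theta x}\nu(dx)$, and assume that the interior $\Theta$ of $\{L<\infty\}$ is
not empty. The \emph{family} $\F$ generated by $\nu$ consists of the laws
$e^{\theta x}\nu(dx)/L(\theta)$, $\theta\in\Theta$. The mean maps $\Theta$ increasingly onto an open
interval $M$, and $P_m$ denotes the member with mean $m$. For $g$ of polynomial growth,
\begin{equation}\label{eq:score}
  \frac{d\theta}{dm}=\frac1{V(m)},\qquad
  \frac{d}{dm}\,\E_mg(X)=\frac{\E_m[g(X)(X-m)]}{V(m)} .
\end{equation}

We use two standard facts \cite{bn,morris}. First, two families whose variance functions agree on
a non-empty open interval coincide. Second, if $\{L<\infty\}$ is open then the family is
\emph{steep}, which means that $M$ is the interior of the convex hull of the support.

It is convenient to work with
\[
  T(m)=\tfrac12D(m)=\E_m(X-m)_+=\E_m(m-X)_+>0,
\]
and with the two-sided stop-loss transform
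\[
  K(x,m)=\begin{cases}\E_m(X-x)_+,&x\ge m,\\ \E_m(x-X)_+,&x<m.\end{cases}
\]
Directly from the definition,
\begin{equation}\label{eq:K}
  0\le K(x,m)\le K(m,m)=T(m),\qquad \int_\R K(x,m)\,dx=\tfrac12V(m).
\end{equation}

\begin{lemma}\label{lem:basic}
In every family the following hold.

\textup{(i)} $V\ge4T^2$, and $\bigl|\frac d{dm}P_m(A)\bigr|\le T/V$ for every Borel set $A$.

\textup{(ii)} $K$ is Lipschitz in $m$, $T$ is Lipschitz, and whenever $m$ is not an atom,
\[
  T'(m)=\E_m(X-m)_+^2/V(m)-P_m\{X>m\}.
\]

\textup{(iii)} For $x\ne m$, let $I_x$ be the half-line that starts at $x$ and points away from
$m$. Then
\begin{equation}\label{eq:transport}
  h(x,m):=\sgn(x-m)\,\partial_mK(x,m)
  =\frac{|x-m|\,K(x,m)+2\int_{I_x}K(t,m)\,dt}{V(m)} .
\end{equation}
\end{lemma}

\begin{proof}
Part (i) follows from $D^2\le V$, from \eqref{eq:score} and from
$|\E_m[(X-m)\mathbf 1_A(X)]|\le T$.

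For (ii), put $C(x,m)=\E_m(X-x)_+=K(x,m)+(m-x)_+$. By \eqref{eq:score},
$\partial_mC=\operatorname{Cov}_m((X-x)_+,X)/V$. This is jointly continuous, and it lies in $[0,1]$
because both $(X-x)_+$ and $X-(X-x)_+$ are non-decreasing in $X$. Also $C$ is $1$-Lipschitz in $x$,
with $\partial_xC=-P_m\{X>x\}$ off the atoms. Now use $T(m)=C(m,m)$.

For (iii) with $x>m$, apply \eqref{eq:score} to $(X-x)_+$. We have
$(X-x)_+(X-m)=(x-m)(X-x)_++(X-x)_+^2$ and $\E_m(X-x)_+^2=2\int_x^\infty K(t,m)\,dt$. The case $x<m$
is symmetric.
\end{proof}

\section{The discrete laws}\label{sec:discrete}

\begin{theorem}[Inversion]\label{thm:discrete}
Suppose that the support of $\F$ has a least point and that this point is isolated. Then $\F$ is
determined. If the point is placed at $0$, then for all sufficiently small $m>0$,
\begin{equation}\label{eq:inversion}
  \frac1{V(m)}=-\frac1m\,\frac d{dm}\log\frac{D(m)}m .
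\end{equation}
\end{theorem}

\begin{proof}
Here $\inf M=0$ and $T(m)\le m$. Let $\tilde\F$ be any family with the same $M$ and $T$; a tilde
marks its quantities.

\emph{Step 1: the support of $\tilde\F$ lies in $[0,\infty)$.} By \eqref{eq:score},
$\tilde\E_m(-X)_+$ is non-increasing in $m$. It is at most $T(m)$, which tends to $0$ as
$m\downarrow0$. Hence it vanishes.

\emph{Step 2: $T$ detects the first gap.} Let $\tilde x_1\ge0$ be the infimum of the positive
support points of $\tilde\F$, and define $x_1>0$ likewise for $\F$. Let $X^*$ have the size-biased
law $x\tilde P_m(dx)/m$. Then
\[
  \frac{m-T(m)}{m^2}=\frac{\tilde\E_m\min(X,m)}{m^2}=\E\,\frac1{\max(X^*,m)} .
\]
As $m\downarrow0$ the natural parameter tends to $-\infty$, so $X^*\to\tilde x_1$ in probability.
Since $X^*\ge\tilde x_1$, the right-hand side tends to $1/\tilde x_1\in(0,\infty]$. The same
computation applies to $\F$, whence $\tilde x_1=x_1$.

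\emph{Step 3: inversion.} For $m\in M$ with $m<x_1$ we now have $T(m)=m\tilde P_m\{0\}$, and
\eqref{eq:score} gives $\frac d{dm}\log\tilde P_m\{0\}=-m/\tilde V(m)$. Thus both $V$ and
$\tilde V$ satisfy \eqref{eq:inversion}, and the families coincide.
\end{proof}

\begin{remark}
For $0<m<1$ the closed forms of \cite{elezovic} give $D(m)/(2m)=(1-m/N)^N$, $e^{-m}$ and
$(1+m/r)^{-r}$ in the binomial, Poisson and negative binomial cases. Formula \eqref{eq:inversion}
returns $V=m-m^2/N$, $m$ and $m+m^2/r$. The theorem also applies to the family generated by a
hypergeometric law, which consists of Fisher's non-central hypergeometric laws.
\end{remark}

\section{The normal law}\label{sec:normal}

Let $\Phi$ be the standard normal distribution function. We call $\F$ \emph{$\delta$-normal} if
\[
  \sup_{m\in M}\ \sup_{x\in\R}\ \bigl|P_m\{X\le m+x\sqrt{V(m)}\}-\Phi(x)\bigr|\le\delta .
\]
Distances from the mean will be measured in units of $T=T(m)$. For $y>0$ put
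\[
  h_\pm(y)=h(m\pm Ty,m),\qquad h_0(y)=1-\Phi\bigl(y/\sqrt{2\pi}\bigr).
\]

\subsection{The energy inequality}

\begin{lemma}\label{lem:near}
There is an absolute $\delta>0$ such that every steep $\delta$-normal family satisfies
\begin{equation}\label{eq:near}
  V\le7T^2,\qquad |T'|\le10^{-4}\ \text{a.e.},\qquad
  \|h_\pm-h_0\|_{L^2(0,\infty)}\le10^{-4}
\end{equation}
on $M$. For such a family $T(m)\le10^{-4}|m-m_*|$ for each finite end $m_*$ of $M$, and
$\int dm/T$ diverges at both ends of $M$.
\end{lemma}

\begin{proof}
Put $Y=(X-m)/\sqrt V$ and $t=T/\sqrt V$. By Lemma~\ref{lem:basic} and \eqref{eq:score},
\[
  t=\E Y_+,\qquad T'=\E Y_+^2-\Pr\{Y>0\},\qquad h_\pm(y)=\E\bigl[(\pm Y)(\pm Y-ty)_+\bigr].
\]
If variables with mean $0$ and variance $1$ converge in law to the standard normal, their squares
are uniformly integrable. Hence, as $\delta\to0$, we have $t\to(2\pi)^{-1/2}$, $T'\to0$ and
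$h_\pm(y)\to h_0(y)$ for each $y$, uniformly over the family and the member. Since $2\pi<7$, the
first two bounds in \eqref{eq:near} hold for small $\delta$.

By steepness the support lies on one side of a finite end $m_*$, so $T(m)\le|m-m_*|\to0$ there.
The bound on $T'$ now gives the last two assertions of the lemma.

For the third bound in \eqref{eq:near} it suffices to dominate $h_\pm$. Fix a member, with
parameter $\theta_0$ and $T=T_0$. We have $|d(1/T)/d\theta|=V|T'|/T^2\le\frac12$. So on the part of
$J=[\theta_0-1/T_0,\theta_0+1/T_0]$ that lies in $\Theta$,
\[
  T\le2T_0,\qquad (\log L)''=V\le28T_0^2 .
\]
On that part $\int dm/T=\int V\,d\theta/T$ is finite. It therefore reaches neither end of $\Theta$,
and $J\subset\Theta$. Taylor's formula gives $\E\exp(\pm(X-m)/T_0)\le e^{14}$ for the chosen member.
Consequently $h_\pm(y)\le Ce^{-y/2}$ with an absolute constant $C$, and dominated convergence
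finishes the proof.
\end{proof}

Now let $\F$ satisfy \eqref{eq:near}, and let $\tilde\F$ be an arbitrary family with the same $M$
and $T$. Put $\Delta=\tilde K-K$. Equality of the mean absolute deviations says that
$\Delta(m,m)=0$. For each $m$ define
\[
  f_\pm(y)=\frac{\Delta(m\pm Ty,m)}T,\qquad c_\pm=\int_0^\infty f_\pm,\qquad
  v=\frac{\tilde V}{T^2},\qquad s=\frac{\tilde V-V}{2T^2}.
\]
By \eqref{eq:K} and Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:apriori}
  s=c_++c_-,\qquad v\ge4,\qquad |f_\pm|\le1,\qquad
  \sum_\pm\int_0^\infty|f_\pm|\le\frac{v+7}2 .
\end{equation}
With $w(y)=(1-y)_+$ and $\omega=1+w$, the energy is
\[
  \mathcal E(m)=\int_\R\sgn(x-m)\,\omega\Bigl(\frac{|x-m|}T\Bigr)\Delta(x,m)^2\,dx
  =T^3\int_0^\infty\omega\,(f_+^2-f_-^2).
\]

\begin{proposition}[Energy inequality]\label{prop:energy}
The function $\mathcal E$ is locally absolutely continuous, and almost everywhere on $M$,
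\begin{equation}\label{eq:energy}
  \frac{\mathcal E'}{T^2}\ \ge\ \frac1{50\,v}\Bigl(\frac{s^2}2+\sum_\pm\int_0^\infty f_\pm^2\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the derivative.} Multiply \eqref{eq:transport} by the variance for each of the two
families, and subtract. With $F_\pm(y)=\int_y^\infty f_\pm$, this gives
\[
  \pm v\,(\partial_m\Delta)(m\pm Ty,m)=yf_\pm+2F_\pm-2s\,h_\pm .
\]
For fixed $x$ the integrand of $\mathcal E$ is locally Lipschitz in $m$, because $\Delta$ vanishes
where the sign jumps. Since $|\Delta|\le T$, its derivative is bounded by a constant times
$|\Delta|$, whose integral in $x$ is locally bounded. By Fubini's theorem $\mathcal E$ is locally
absolutely continuous and may be differentiated under the integral sign. The signed weight has
$m$-derivative $(1\pm yT')/T$ for $y<1$, and $0$ for $y>1$. Hence
\[
  Q:=\frac{v\,\mathcal E'}{2T^2}
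  =\sum_\pm\Bigl[\frac v2\int_0^1(1\pm yT')f_\pm^2
   +\int_0^\infty\omega f_\pm\,(yf_\pm+2F_\pm-2sh_\pm)\Bigr].
\]

\emph{Step 2: the non-local term.} Drop the index $\pm$ and put $G(y)=\int_0^yf=c-F(y)$.
Integration by parts and the bound $G(y)^2\le y\int_0^yf^2$ give
\[
  2\int_0^\infty\omega fF=c^2+2c\int_0^1wf-\int_0^1G^2,
  \qquad \int_0^1G^2\le\int_0^1\frac{1-y^2}2\,f^2 .
\]
Since $v\ge4$, the resulting coefficient of $f^2$ on $(0,1)$ is at least
\[
  2(1-y|T'|)+y(2-y)-\frac{1-y^2}2=\frac32+y\Bigl(2-2|T'|-\frac y2\Bigr)\ge\frac32 .
\]
On $(1,\infty)$ it is $y\ge1$. Let $\rho=\frac32$ on $(0,1)$ and $\rho=1$ on $(1,\infty)$, and put
\[
  k_\pm=s\,\omega h_\pm-c_\pm w,\qquad |c|^2=c_+^2+c_-^2,
\]
\[
  \|f\|^2=\sum_\pm\int_0^\infty\rho f_\pm^2,\qquad
  \|k\|_*^2=\sum_\pm\int_0^\infty\frac{k_\pm^2}\rho .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Q}
  Q\ge|c|^2+\|f\|^2-2\,\|f\|\,\|k\|_* .
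\end{equation}

\emph{Step 3: the normal constant.} Write $c_\pm=\frac s2\pm d$, so that
$|c|^2=\frac12s^2+2d^2$. Replacing $h_\pm$ by $h_0$ turns $k_\pm$ into
\[
  k_\pm^0=sg\mp dw,\qquad g=h_0-w\bigl(\tfrac12-h_0\bigr).
\]
On $(0,1)$ we have $\frac14\le\frac12-\frac y{2\pi}\le h_0\le\frac12$. Therefore $0\le g\le h_0$ on
$(0,\infty)$, and $\int_0^1h_0^2\ge(\frac12-\frac1{4\pi})^2>0.16$. Two integrations by parts give
\[
  \int_0^\infty h_0^2=\sqrt{2\pi}\int_0^\infty(1-\Phi)^2
  =\sqrt{2\pi}\Bigl(\frac1{\sqrt{2\pi}}-\frac1{2\sqrt\pi}\Bigr)=1-\frac1{\sqrt2} .
\]
Thus
\[
  \int_0^\infty\frac{g^2}\rho\le1-\frac1{\sqrt2}-\frac{0.16}3<0.24,\qquad
  \int_0^\infty\frac{w^2}\rho=\frac29,
\]
and $\|k^0\|_*^2\le0.48\,s^2+\frac49d^2\le0.96\,|c|^2$. By \eqref{eq:near},
$\|k-k^0\|_*\le4\cdot10^{-4}|c|$. Hence $\|k\|_*\le0.99\,|c|$, and \eqref{eq:Q} yields
$Q\ge(|c|^2+\|f\|^2)/100$. This implies \eqref{eq:energy}.
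\end{proof}

\subsection{The rigidity theorem}

\begin{theorem}[Rigidity]\label{thm:rigid}
There is an absolute constant $\delta>0$ such that every steep $\delta$-normal family is
determined.
\end{theorem}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:near}, keep the notation above, and put $R=\mathcal E/T^3$. By
\eqref{eq:apriori},
\begin{equation}\label{eq:R}
  |R|\le2\sum_\pm\int_0^\infty f_\pm^2\le v+7 .
\end{equation}

\emph{Step 1: a non-zero energy is unbounded.} If $v\le14$, then \eqref{eq:energy} and
\eqref{eq:R} give $\mathcal E'/T^2\ge|R|/1400$. If $v>14$, then $s\ge v/4$, and
$\mathcal E'/T^2\ge v/1600\ge|R|/2400$. In both cases
\[
  TR'=\frac{\mathcal E'}{T^2}-3T'R\ge10^{-4}|R| .
\]
Recall that $\int dm/T$ diverges at both ends of $M$. If $R$ is positive somewhere, it therefore
tends to $+\infty$ at the right end. If it is negative somewhere, it tends to $-\infty$ at the left
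end.

\emph{Step 2: neither limit is possible.} Take any $m_1\in M$, and put $T_1=T(m_1)$ and
$m_2=m_1+12T_1$. By Lemma~\ref{lem:near}, $m_2\in M$ and $T_1/2\le T\le2T_1$ on $[m_1,m_2]$. For
$A=(-\infty,m_1+4T_1]$, Markov's inequality gives
\[
  \tilde P_{m_1}(A)\ge\frac34,\qquad \tilde P_{m_2}(A)\le\frac{T(m_2)}{8T_1}\le\frac14 .
\]
By Lemma~\ref{lem:basic}(i), $\int_{m_1}^{m_2}dm/(vT)\ge\frac12$. So $v\le48$ at some point of
$[m_1,m_2]$, and there $|R|\le55$ by \eqref{eq:R}. As $m_1$ is arbitrary, $R$ does not tend to
$+\infty$ at the right end. The reflected argument excludes the limit $-\infty$ at the left end.

Thus $\mathcal E\equiv0$, and \eqref{eq:energy} forces $s=0$ almost everywhere. Hence
$\tilde V=V$ and $\tilde\F=\F$.
\end{proof}

\begin{corollary}\label{cor:rigid}
\textup{(i)} A steep family with constant mean absolute deviation is normal.

\textup{(ii)} Let $\nu$ generate a steep family with $\E_m|X-m|^3\le\beta\,V(m)^{3/2}$ for all $m$.
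Then the family generated by $\nu^{*n}$ is determined for every integer $n\ge9\beta^2/\delta^2$.

\textup{(iii)} The gamma family $V=m^2/\alpha$ and the hyperbolic secant family
$V=\alpha+m^2/\alpha$ are determined for all sufficiently large $\alpha$.
\end{corollary}

\begin{proof}
(i) In a steep family $D$ tends to $0$ at a finite end of $M$, so $M=\R$. The family then has the
same $M$ and $D$ as the normal family of variance $\pi D^2/2$, which is determined.

(ii) This family is steep. By the Berry--Esseen theorem \cite[\S XVI.5]{feller} it is
$(3\beta/\sqrt n)$-normal.

(iii) For $\alpha\ge1$, each family is the $\lfloor\alpha\rfloor$-th convolution power of a steep
family of the same type with parameter $\alpha'\in[1,2]$. The standardised fourth moment of the
latter is $3+V''+V'^2/V\le3+6/\alpha'\le9$, so (ii) applies with $\beta=9^{3/4}$.
\end{proof}

\section{The gamma law}\label{sec:gamma}

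Let $H^k$ be the Sobolev space of real $2\pi$-periodic functions, and let $H^k_0$ be its subspace
of functions with mean zero. A hat denotes Fourier coefficients. For $a,\xi>0$ and $u\in H_0^2$ with
$\|u\|_\infty<1$, consider
\begin{equation}\label{eq:nu}
  \nu(dx)=x^{a-1}\bigl(1+u(\xi\log x)\bigr)\,dx,\qquad x>0 .
\end{equation}
Here $\{L<\infty\}=(-\infty,0)$, so the family is steep and $M=(0,\infty)$. We look for $u\ne0$ such
that $T(m)/m$ is constant.

\subsection{The periodic equation}

Put $s_n=in\xi$ and
\[
  A(\psi)=\sum_{n\ne0}\hat u_n\frac{\Gamma(a+s_n)}{\Gamma(1+a)}\,e^{in\psi},\qquad
  B(\psi)=\sum_{n\ne0}\hat u_n\frac{\Gamma(1+a+s_n)}{\Gamma(1+a)}\,e^{in\psi}.
\]
For $\theta=-e^{-t}$, termwise integration gives
\begin{equation}\label{eq:Lm}
  L(\theta)=\Gamma(a)\,e^{at}\bigl(1+aA(\xi t)\bigr),\qquad
  m=ae^t\,\frac{1+B(\xi t)}{1+aA(\xi t)} .
\end{equation}
Let $\varphi=\xi\log m$, define $\lambda$ by $me^{-t}=ae^\lambda$, and let $\tau$ satisfy
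\begin{equation}\label{eq:phase}
  \tau\equiv\xi\log(1/a)\pmod{2\pi}.
\end{equation}
Then the second formula in \eqref{eq:Lm} is equivalent to
\begin{equation}\label{eq:lambda}
  \lambda=\log\frac{1+B(\psi)}{1+aA(\psi)},\qquad \psi=\varphi+\tau-\xi\lambda .
\end{equation}
The substitution $x=mr$ gives
\[
  \frac{T(m)}m=\frac{m^a}{L(\theta)}\int_0^1(1-r)\,r^{a-1}e^{-ae^\lambda r}
  \bigl(1+u(\varphi+\xi\log r)\bigr)\,dr .
\]
Let $S_k$ be the Fourier multiplier with symbol $[(a+k+s_n)(a+k+1+s_n)]^{-1}$. Expanding the
exponential, we obtain
\begin{equation}\label{eq:slope}
  \frac{T(m)}m=\frac{a^a}{\Gamma(1+a)}\,W(\varphi),
\end{equation}
where
\begin{equation}\label{eq:W}
  W=\frac{e^{a\lambda}}{1+aA(\psi)}\Bigl[\frac1{1+a}+aS_0u
   +a\sum_{k\ge1}\frac{(-ae^\lambda)^k}{k!}\,S_k(1+u)\Bigr].
\end{equation}

We now treat $\tau$ as an independent parameter, and restore \eqref{eq:phase} at the end. Equations
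\eqref{eq:lambda} and \eqref{eq:W} then make sense at $a=0$, and also for small negative $a$.

\begin{lemma}\label{lem:smooth}
Let $1<\xi_*<2$ and $\tau_*\in\R$. For $(u,a,\xi,\tau)$ near $(0,0,\xi_*,\tau_*)$ in
$H_0^2\times\R^3$, equation \eqref{eq:lambda} has a unique small solution $\lambda\in H^4$, and
\[
  \mathcal G(u,a,\xi,\tau)=(W-\widehat W_0)/a
\]
extends across $a=0$ to a $C^\infty$ map with values in $H_0^4$. It vanishes for $u=0$. At $a=0$,
\begin{equation}\label{eq:limit}
  \mathcal G=\lambda-A(\psi)+S_0u+\mathrm{const},
\end{equation}
and $\partial_u\mathcal G(0,0,\xi,\tau)$ is the multiplier with symbol
\begin{equation}\label{eq:symbol}
  \frac{1-\mu_n}{s_n(1+s_n)},\qquad \mu_n=e^{in\tau}(1+n^2\xi^2)\,\Gamma(1+in\xi).
\end{equation}
\end{lemma}

\begin{proof}
Give the complexification of $H^4$ an equivalent Banach algebra norm. By Stirling's formula,
$\Gamma(a+s_n)$, $\Gamma(1+a+s_n)$ and each of their derivatives in $(a,\xi)$ are $O(e^{-|n|})$ for
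$n\ne0$, uniformly for $|a|\le\frac12$ and $1\le\xi\le2$. The function
$e^{in\psi}=e^{in(\varphi+\tau)}e^{-s_n\lambda}$ has norm $O(n^4e^{|n|/2})$ when
$\|\lambda\|<\frac14$. So the series for $A(\psi)$ and $B(\psi)$ converge in $H^4$ together with all
their derivatives in $(u,\lambda,a,\xi,\tau)$. At $u=0$ equation \eqref{eq:lambda} reads
$\lambda=0$, and the implicit function theorem provides a smooth solution $\lambda$.

The operators $S_0:H_0^2\to H^4$ and $S_k:H^2\to H^4$, $k\ge1$, are bounded uniformly in $k$, and so
is each of their derivatives in $(a,\xi)$. Hence $W$ is a smooth map into $H^4$. It equals $1$ at
$a=0$, so $\mathcal G$ is smooth, and differentiation of \eqref{eq:W} in $a$ gives
\eqref{eq:limit}. For $u=0$ the function $W$ is constant.

Finally, to first order in $u$ at $a=0$ we have $\lambda=B(\varphi+\tau)$ and
$A(\psi)=A(\varphi+\tau)$. The symbol is therefore
$e^{in\tau}(s_n-1)\Gamma(s_n)+[s_n(1+s_n)]^{-1}$, which is \eqref{eq:symbol}.
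\end{proof}

\begin{lemma}\label{lem:root}
There is $\xi_0\in(1,2)$ such that $(1+\xi^2)|\Gamma(1+i\xi)|-1$ is positive on $(0,\xi_0)$, is
negative on $(\xi_0,\infty)$, and has a simple zero at $\xi_0$.
\end{lemma}

\begin{proof}
We have
\[
  (1+\xi^2)^2|\Gamma(1+i\xi)|^2=\frac{\pi\xi(1+\xi^2)^2}{\sinh\pi\xi}
  =\frac{1+\xi^2}{\prod_{k\ge2}(1+\xi^2/k^2)} .
\]
The function $p(x)=\prod_{k\ge2}(1+x/k^2)-1-x$ is strictly convex on $[0,\infty)$ and tends to
$\infty$. Also $p(0)=0$ and $p'(0)=\pi^2/6-2<0$. So $p$ has exactly one positive zero $\xi_0^2$, and
this zero is simple. Its location follows from $4\pi>\sinh\pi$ and $50\pi<\sinh2\pi$.
\end{proof}

\subsection{The non-uniqueness theorem}

\begin{theorem}[Non-uniqueness]\label{thm:gamma}
There are constants $\alpha_0\in(0,1)$ and $c>0$ such that, for every $0<\alpha<\alpha_0$, at least
$c\log(1/\alpha)$ steep families with $M=(0,\infty)$ satisfy
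\[
  \E_m|X-m|=\frac{2\alpha^{\alpha}e^{-\alpha}}{\Gamma(1+\alpha)}\;m\qquad\text{for all }m>0,
\]
and have the following properties. Each is generated by a measure \eqref{eq:nu} and consists of
infinitely divisible laws. None is a gamma family, and no two are affine images of each other. In
particular, the gamma family of shape $\alpha$ is not determined.
\end{theorem}

\begin{proof}
\emph{Step 1: a branch of solutions.} By Lemma~\ref{lem:root} we can choose $\tau_0$ so that
$\mu_{\pm1}=1$ at $(\xi_0,\tau_0)$. At this point $|\mu_n|<1$ for $|n|\ge2$, and $\mu_n\to0$ as
$|n|\to\infty$. Write
\[
  u=\varepsilon\,(2\cos\varphi+q),
\]
where $q\in H_0^2$ contains only the modes $|n|\ge2$. The map $\mathcal G/\varepsilon$ is smooth in
$(q,\xi,\tau,\varepsilon,a)$. For $\varepsilon=a=0$ it is the multiplier \eqref{eq:symbol} applied
to $2\cos\varphi+q$, so it vanishes at $(0,\xi_0,\tau_0,0,0)$.

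At that point its derivative in $(q,\xi,\tau)$ is block diagonal. On the modes $|n|\ge2$, the
multiplier \eqref{eq:symbol} is an isomorphism from $H^2$ to $H^4$. On the modes $\pm1$ the block is
a non-zero multiple of the differential of $(\xi,\tau)\mapsto\mu_1\in\mathbb C$. This differential
is invertible, since $\tau$ rotates $\mu_1$ and $\partial_\xi|\mu_1|\ne0$. The implicit function
theorem gives smooth functions $q(\varepsilon,a)$, $\xi(\varepsilon,a)$, $\tau(\varepsilon,a)$ near
$(0,0)$, with values $0$, $\xi_0$, $\tau_0$ there, for which $\mathcal G=0$. For these parameters
$W$ is constant in $\varphi$.

\emph{Step 2: the frequency moves along the branch.} Let $a=0$. Then $e^\lambda=1+B(\psi)$ and
$B=\xi A'$. For small $\varepsilon$ the map $\varphi\mapsto\psi$ is a diffeomorphism of the circle.
Multiply \eqref{eq:limit} by $\xi$ and use $\xi\lambda=\varphi+\tau-\psi$. The equation
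$\mathcal G=0$ becomes $\varphi+\xi S_0u(\varphi)=\psi+\xi A(\psi)+\mathrm{const}$, so that
\[
  \bigl(1+\xi(S_0u)'(\varphi)\bigr)\,d\varphi=\bigl(1+B(\psi)\bigr)\,d\psi .
\]
For $n\ne0$, multiply by $e^{-in\varphi}=e^{in\tau}e^{-in\psi}(1+B(\psi))^{-s_n}$ and average over a
period. The left-hand side gives $\hat u_n/(1+s_n)=\hat B_n/\Gamma(2+s_n)$. Hence
\[
  \hat B_n=e^{in\tau}\,\Gamma(2+s_n)\,\frac1{2\pi}\int_0^{2\pi}
  e^{-in\psi}\bigl(1+B(\psi)\bigr)^{1-s_n}d\psi .
\]
For $n=1,2$ the binomial series turns this into
\begin{equation}\label{eq:modes}
  \hat B_n=\mu_n\Bigl[\hat B_n-\frac{s_n}2\,\widehat{(B^2)}_n
   +\frac{s_n(1+s_n)}6\,\widehat{(B^3)}_n\Bigr]+O(\varepsilon^4).
\end{equation}
Put $b=\hat B_1=\varepsilon\,\Gamma(1+i\xi)$. Since $q(\varepsilon,0)=O(\varepsilon)$, we have
$B=be^{i\psi}+\bar be^{-i\psi}+O(\varepsilon^2)$ uniformly, and $\hat B_0=0$. Therefore
\begin{gather*}
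  \widehat{(B^2)}_2=b^2+O(\varepsilon^3),\qquad
  \widehat{(B^2)}_1=2\bar b\hat B_2+O(\varepsilon^4),\\
  \widehat{(B^3)}_1=3b|b|^2+O(\varepsilon^4).
\end{gather*}
The case $n=2$ of \eqref{eq:modes} gives
$\hat B_2=-i\xi\,b^2\mu_2/(1-\mu_2)+O(\varepsilon^3)$. Inserting this in the case $n=1$, we find
\[
  \frac1{\mu_1}=1+\frac{|b|^2}2\Bigl[i\xi-\xi^2\,\frac{1+\mu_2}{1-\mu_2}\Bigr]+O(\varepsilon^3).
\]
As $|\mu_2|<1$ at $\varepsilon=0$, the fraction $(1+\mu_2)/(1-\mu_2)$ has positive real part there.
Thus $|\mu_1|>1$ for small $\varepsilon\ne0$, and Lemma~\ref{lem:root} gives
$\xi(\varepsilon,0)<\xi_0$. Fix such an $\varepsilon_1>0$. We may take it so small that
$\|u\|_{H^2}$ is below any prescribed constant for $0\le\varepsilon\le\varepsilon_1$ and small $a$.

\emph{Step 3: matching the slope.} For $a>0$ let $\kappa(\varepsilon,a)$ be the constant on the
right of \eqref{eq:slope}. Since $W=1$ at $a=0$,
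\[
  \log\kappa(\varepsilon,a)=a\log a+a\,\ell(\varepsilon,a),
\]
with $\ell$ smooth up to $a=0$. For $\varepsilon=0$ we have
$W=a\int_0^1(1-r)r^{a-1}e^{-ar}dr=e^{-a}$, so $2\kappa(0,\alpha)$ is the required slope.

Let $\alpha$ be small. Uniformly for $\varepsilon\in[0,\varepsilon_1]$,
\[
  \kappa(\varepsilon,2\alpha)<\kappa(0,\alpha)<\kappa(\varepsilon,\alpha/2),
\]
and $\partial_a\log\kappa=\log a+O(1)<0$ on $[\alpha/2,2\alpha]$. Hence there is a continuous
function $a(\varepsilon)\in(\alpha/2,2\alpha)$ with
$\kappa(\varepsilon,a(\varepsilon))=\kappa(0,\alpha)$.

\emph{Step 4: restoring the phase.} Along $a=a(\varepsilon)$ consider the continuous function
\[
  \chi(\varepsilon)=\xi\log(1/a)-\tau=\xi(\varepsilon,a(\varepsilon))\log(1/\alpha)+O(1).
\]
Condition \eqref{eq:phase} says that $\chi(\varepsilon)\in2\pi\Z$. Whenever it holds,
\eqref{eq:slope} is valid for the measure \eqref{eq:nu}, and so $D(m)=2\kappa(0,\alpha)m$ for all
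$m>0$. By Step~2 there is $c_1>0$ such that
\[
  \chi(0)-\chi(\varepsilon_1)\ge c_1\log(1/\alpha)
\]
for all small $\alpha$. Each multiple of $2\pi$ strictly between these two values is attained at
some $\varepsilon\in(0,\varepsilon_1)$. Values of $\chi$ that differ by more than a fixed constant
belong to different frequencies $\xi$. We thus obtain at least $c\log(1/\alpha)$ solutions with
distinct $\xi$.

A generating measure with $\Theta=(-\infty,0)$ is fixed by its family up to a constant factor. The
affine maps preserving $(0,\infty)$ are dilations, and up to a constant factor these only translate
$u$. Since $\hat u_1=\varepsilon\ne0$, the bounded factor $1+u(\xi\log x)$ has least period
$2\pi/\xi$ in $\log x$. So the families obtained are not gamma and are pairwise inequivalent.

\emph{Step 5: infinite divisibility.} Consider the Banach algebra of Fourier series with norm
$\sum_n|\hat g_n|e^{\pi|n|\xi/2}$. By Stirling's formula, for $a\le\frac12$ the norms of $A$ and $B$
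are at most $C\sum_n|n\hat u_n|\le C'\|u\|_{H^2}$. If $\varepsilon_1$ was chosen small enough, then
$g=(1+B)/(1+aA)-1$ has norm less than $1$. We have $|\Gamma(1+iy)|\ge e^{-\pi|y|/2}$ for real $y$,
so the real function
\[
  j(x)=1+\sum_n\frac{\hat g_n\,x^{s_n}}{\Gamma(1+s_n)}
\]
takes its values in $(0,2)$. By \eqref{eq:Lm},
$(\log L)'(\theta)=a\int_0^\infty e^{\theta x}j(x)\,dx$. Integration in $\theta$ shows that the
member with parameter $\theta$ is infinitely divisible, with L\'evy density $a\,e^{\theta x}j(x)/x$.
\end{proof}

\begin{remark}
A dilation preserves a linear function $D$ and translates $u$. Each family in
Theorem~\ref{thm:gamma} therefore belongs to a continuum of distinct families with the same mean
absolute deviation. Their variance functions are necessarily all different.
\end{remark}

\section{The classical families}\label{sec:family}

The table collects the conclusions for the six families with quadratic variance function
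\cite{morris} and for the hypergeometric family.

\begin{center}\small
\begin{tabular}{llll}
\hline
family & parameter & determined by $D$ & reference\\
\hline
binomial & any & yes & Theorem~\ref{thm:discrete}\\
Poisson & & yes & Theorem~\ref{thm:discrete}\\
negative binomial & any & yes & Theorem~\ref{thm:discrete}\\
hypergeometric & any & yes & Theorem~\ref{thm:discrete}\\
normal & any & yes & Theorem~\ref{thm:rigid}\\
hyperbolic secant & large & yes & Corollary~\ref{cor:rigid}\\
gamma & large & yes & Corollary~\ref{cor:rigid}\\
gamma & small & no & Theorem~\ref{thm:gamma}\\
\hline
\end{tabular}
\end{center}

\begin{remark}
The last two lines show that sample size matters. For a gamma family of small shape, the mean
absolute deviation of one observation does not identify the family. That of the sum of $n$
observations does, for any single sufficiently large $n$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

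The direct problem of computing $D$ for the classical laws is surveyed in \cite{dz}. The uniform
treatment in \cite{elezovic}, and its comparison with von Bortkiewicz's formula, suggested the
inverse question studied here.

The closest inverse results known to us concern quantiles. Letac, Mattner and Piccioni~\cite{lmp}
characterise the normal family by the property that the natural parameter is always a median.
Piccioni, Ko{\l}odziejek and Letac~\cite{pkl} extend this to other quantiles and give a scale
version for the gamma family. In both papers the quantile is prescribed as a function of the
natural parameter, and the condition becomes a linear convolution equation for the generating
measure. Here the parametrisation by the mean is itself unknown, so the problem is non-linear.
Bar-Lev and Hoessly~\cite{bh} characterise the normal family by the agreement of mean and median
along growing sample sizes. Braverman, Mallows and Shepp~\cite{bms} study a different inverse
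problem for first absolute moments, in which the law is fixed and the number of summands varies;
they also find both uniqueness and non-uniqueness.

Several ingredients are borrowed. The function $h$ in \eqref{eq:transport} is the tail of the
zero-bias law of Goldstein and Reinert~\cite{gr}. Increasing indefinite quadratic forms are a
standard tool in the theory of exponential dichotomies \cite{coppel}. Step~1 of
Theorem~\ref{thm:gamma} follows the treatment of Hopf bifurcation by Crandall and
Rabinowitz~\cite{cr}. The number $\log(1/a)$ acts as a delay, and Step~4 uses the known fact that a
periodic solution reappears when a delay is changed by a multiple of the period \cite{yp}. What we
add is the energy of Proposition~\ref{prop:energy}, the resonance at $\xi_0$, and the resulting
answers to the inverse problem.

The constants $\delta$ and $\alpha_0$ have not been computed. We do not decide the gamma families of
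intermediate shape, in particular the exponential family with $D(m)=2m/e$, nor whether a single
threshold separates the two behaviours. It also remains open whether every family with bounded
support, or with a log-concave density, is determined.

\end{document}
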